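# On the Exact Tradeoff between Gaussian Privacy Noise and Byzantine-Robustness in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Zhu and Ling bounded the learning error of decentralized SGD with Gaussian privacy noise and robust aggregation, and inferred a tradeoff between privacy and robustness from this upper bound. This paper determines the tradeoff over all aggregation rules, including those with unlimited memory. Let $\rho$ be the ratio of Byzantine to non-Byzantine agents, $\sigma$ the noise level fixed by the privacy budget, and $\zeta$ the size of the local gradients. Noise alone causes an error of order $\rho\sigma$, and heterogeneity alone an error of order $\rho\zeta$. We prove that together they cost more than any constant multiple of the sum. In large networks, the minimax distance to the optimum of a $\mu$-strongly convex cost is $\rho\sigma G/\mu$ to leading order. Here $G$ is an explicit function of $\zeta/\sigma$ and $\rho$ that does not depend on the dimension. For fixed $\zeta/\sigma$ and $\rho\to0$,
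$$G\sim2\sqrt{\ln(1/\rho)/\ln\ln(1/\rho)}.$$
The lower bound holds on every topology. It is attained on the fully connected topology for quadratic costs, and with a coordinator for general costs. It extends to every additive noise of finite Fisher information once the privacy budget is spread over many iterations.

## I. Introduction

Agents in a decentralized network must protect their data from curious neighbors and their models from Byzantine ones. The usual design adds Gaussian noise to every gradient and passes the received messages through a robust aggregation rule. The two defenses interfere, because noise gives wrong messages a place to hide.

Ye, Zhu and Ling [1] analyzed this design. For $K$ iterations at noise level $C$ in dimension $D$, their bound on the excess cost [1, Theorem 2] contains a term of order
$$\frac{\rho^2DC^2\ln|\mathcal R|}{\mu}=\frac{\rho^2\sigma^2}{\mu}\cdot KD\ln|\mathcal R|,\qquad \sigma:=\frac{C}{\sqrt K}. \tag{1}$$
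Here $\mathcal R$ and $\mathcal B$ are the sets of non-Byzantine and Byzantine agents, and $\rho$ is the contraction constant of the rule. The smallest value of $\rho$ that they list for the fully connected topology is $|\mathcal B|/|\mathcal R|$. Their privacy loss depends on $C$ and $K$ only through $\sigma$.

An upper bound does not show which part of (1) is unavoidable. Averaging over time can remove $K$, and high-dimensional aggregation can remove $D$. The logarithm comes from a maximum of Gaussian variables in the proof, and it disappears when the agents have identical costs. One might therefore expect that $KD\ln|\mathcal R|$ can be replaced by a constant. We show that this is false once the local costs differ, and we find the best replacement.

### A. Our Contributions

**C1)** We prove a lower bound for every algorithm that accesses its data through the Gaussian mechanism, whatever its topology, aggregation rules, step sizes or memory.

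**C2)** We give an aggregation rule that matches the bound in every dimension, including the leading constant.

**C3)** We obtain the whole tradeoff curve. When noise dominates, a factor $\ln(1/\rho)/\ln\ln(1/\rho)$ in the excess cost is unavoidable. When heterogeneity dominates, the noise contributes $2/\pi$ times the amount in the standard truncation bound.

**C4)** We show that changing the noise distribution does not help when there are many iterations, although it can help when there is only one.

### B. Related Works

**Privacy with Byzantine-Robustness.** Allouah et al. [2] give bounds that match up to logarithms for learning with a server. They control heterogeneity in mean square, and their hard instances have gradients that grow like $\rho^{-1/2}$. These instances are excluded by the bounded gradients of [1]. Cheu, Smith and Ullman [3] prove an error linear in $\rho$ for all non-interactive locally private protocols. Ng, Berrett and Yu [4] find that the costs of privacy and batch contamination separate in Gaussian mean estimation. The noise-induced lower bounds of [5], [6] concern algorithms that do not track individual agents over time.

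**Robust Statistics.** With identical costs, our problem is Gaussian mean estimation under contamination, whose error is of order $\rho\sigma$ [7]. With different costs, the messages follow a Gaussian mixture, and sub-Gaussian methods give $O(\rho\zeta+\rho\sigma\sqrt{\ln(1/\rho)})$; see [8]. To our knowledge, the order between these two bounds was unknown. The closest work is that of Jung and Gao [9], who study bounded Gaussian mixtures under contamination. They estimate the density, for which the optimal Hellinger error is $\rho^{1-\Theta(1/\ln\ln(1/\rho))}$. That result does not determine the error for the mean.

**Techniques.** The reduction to two indistinguishable populations follows [7], [10]. Treating the resulting linear program by duality and complex analysis follows [11], [12]. Extrapolation of entire functions from inexact values is studied in [13], and our auxiliary functions were found by the Schwarz function method [14]. The new ingredient is one explicit pair of functions that bounds both the primal and the dual program, with the same constant.

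### C. Paper Organization

Section II states the problem and Section III describes the aggregation rule. Section IV gives the lower and upper bounds, and Section V derives the tradeoff. Section VI treats other noise distributions, and Section VII concludes. The proofs are in the supplementary material.

## II. Problem Statement

There are $N$ agents on a graph. An unknown set $\mathcal B$ of at most $b$ agents is Byzantine, where $1\le b<N/2$. These agents may collude and send arbitrary messages, which may differ between neighbors. The other agents form the set $\mathcal R$. We write
$$R:=N-b,\qquad \rho:=b/R.$$
The task is to find
$$x^*=\arg\min_{x\in\mathbb R^D}f(x),\qquad f(x):=\frac\mu2\|x\|^2+\frac1{|\mathcal R|}\sum_{n\in\mathcal R}\ell_n(x).$$

**Assumption 1** (Bounded gradients). Each $\ell_n$ is convex and differentiable, with $\|\nabla\ell_n\|\le\zeta$.

We bound only the data-dependent part, since a strongly convex function cannot have bounded gradients on $\mathbb R^D$. The costs are called *quadratic* if $\ell_n(x)=-\langle\theta_n,x\rangle$ with $\|\theta_n\|\le\zeta$. In this case $\mu x^*$ is the average $\bar\theta$ of the $\theta_n$ over $\mathcal R$.

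**Assumption 2** (Gaussian mechanism). Each agent $n\in\mathcal R$ accesses its data only through at most $K$ adaptively chosen queries. A query at $x$ returns $\nabla\ell_n(x)$ plus independent $N(0,C^2I)$ noise.

Computation, memory and communication are unrestricted. Each agent finally outputs a model $x_n$. The *minimax error* is
$$\mathcal E_N:=\inf_{\text{algorithms}}\ \sup_{\text{costs},\,\mathcal B,\,\text{attacks}}\ \max_{n\in\mathcal R}\big(\mathbb E\|x_n-x^*\|^2\big)^{1/2}.$$
The excess cost $f(x_n)-f(x^*)$ is at least $\frac\mu2\|x_n-x^*\|^2$, with equality for quadratic costs. Throughout, $\gamma$ is the standard Gaussian density and
$$\sigma:=C/\sqrt K,\qquad a:=\zeta/\sigma,\qquad\Lambda:=\ln(1/\rho).$$

**Remark 1.** Our lower bound applies to Algorithm 1 of [1] with any aggregation rules, when clipping acts on the data-dependent part. In the hard instances, all samples of an agent are equal, so neither mini-batching nor clipping at a level $\varphi\ge\zeta$ has any effect. With $S$ samples per agent, the privacy loss in [1, Theorem 3] is
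$$\epsilon=\frac{14\varphi^2}{\sigma^2S^2}+\frac{2\varphi}{\sigma S}\sqrt{14\ln(1/\delta)}.$$
Fixing the privacy budget therefore fixes $\sigma$.

## III. Robust Aggregation with Bounded Scores

Our rule transforms each message by a bounded function before averaging. The size of this function limits the influence of the Byzantine agents. Its bias measures how much it distorts the other agents' gradients.

**Definition 1** (Score constant). For a bounded measurable $\Psi:\mathbb R^d\to\mathbb R^d$, let
$$\operatorname{bias}(\Psi):=\max_{\|\theta\|\le a}\|(\Psi*\gamma)(\theta)-\theta\|.$$
The score constant in dimension $d$ is
$$\Gamma_d:=\inf_\Psi\big\{\|\Psi\|_\infty+\operatorname{bias}(\Psi)/\rho\big\}.$$

Truncation at $\pm(a+\sqrt{2\Lambda})$ gives $\Gamma_1\le a+\sqrt{2\Lambda}+1$. The true value is governed by the following function.

**Definition 2** (Tradeoff function). For $h>0$, with all sums over odd $j\ge1$, let
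$$A_0=\sum_j\frac1{\sinh^2jh},\qquad A_1=\sum_j\frac{\cosh jh}{\sinh^2jh},\qquad A_2=\sum_j\frac{2jh\coth jh-1}{\sinh^2jh}.$$
Choose $h$ such that $4A_0^2/A_2=a^2/\Lambda$, and set
$$G:=aA_1/A_0.$$

Such an $h$ exists, and $G$ does not depend on its choice; see Supplement IV.

Set $d:=\min\{D,\lceil(2+G)^{2/3}\rceil\}$ and
$$\bar G:=G+6\sqrt{d\ln(2+G)},\qquad \Delta:=\frac{1+\sqrt{2dD\ln(3d)+2\ln R}}{\sqrt R}.$$
By Theorem 1 below, there is a score $\Psi$ on $\mathbb R^d$ with $\|\Psi\|_\infty+\operatorname{bias}(\Psi)/\rho\le\bar G$.

If $d=D$, let $\mathcal Q=\{I\}$. Otherwise, let $\mathcal Q$ be a $1/d$-net, in operator norm, of the $D\times d$ matrices with orthonormal columns. The usual volume bound gives $|\mathcal Q|\le(3d)^{dD}$.

> **Algorithm 1** (Quadratic costs, fully connected topology). Each agent $n\in\mathcal R$ does the following.
>
> 1. Average $K$ answers and change the sign, obtaining $y_n\sim N(\theta_n,\sigma^2I)$. Send $y_n$ to all agents.
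> 2. From its own and the received vectors, compute $m_Q=\frac\sigma R\sum_{i=1}^N\Psi(Q^\top y_i/\sigma)$ for each $Q\in\mathcal Q$.
> 3. Form $\mathcal C=\{\theta:\|\theta\|\le\zeta,\ \|Q^\top\theta-m_Q\|\le\sigma\bar G(\rho+\Delta)\text{ for all }Q\in\mathcal Q\}$.
> 4. Output $x_n=\hat\theta/\mu$, where $\hat\theta$ is the center of the smallest ball containing $\mathcal C$, or $0$ if $\mathcal C$ is empty.

The algorithm serves to establish optimality. Its running time is exponential in $D$.

## IV. Lower and Upper Bounds on Learning Error

### A. Score Constant

The main technical result identifies the score constant for all values of the parameters.

**Theorem 1** (Score constant). For all $a>0$, $\rho\in(0,1)$ and $d\ge1$,
$$\Gamma_1\ge G^-:=\max\Big\{G-3\sqrt{\ln(2+G)},\ \min\{1,a/\rho\}\Big\},$$
$$\Gamma_d<G+6\sqrt{d\ln(2+G)}.$$

The lower bound comes from analyticity. The function $\Psi*\gamma$ is entire. If it is very close to the identity on $[-a,a]$, then it must follow the identity almost up to $G$, and so $\Psi$ must take values almost as large as $G$.

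### B. Lower Bound

**Theorem 2** (Lower bound). Consider any graph, any algorithm satisfying Assumption 2, and any agent $n_0$. There are quadratic costs, a set $\mathcal B\not\ni n_0$ of at most $b$ agents, and an attack such that
$$\mu\,\mathbb E\|x_{n_0}-x^*\|\ge(1-9b^{-1/3})\,\rho\sigma G^--\frac{2\zeta}{\sqrt R}. \tag{2}$$
This remains true if an honest coordinator is linked to all agents.

The attack needs no eavesdropping. The Byzantine agents run the prescribed algorithm on fabricated answers to their own queries.

### C. Upper Bound

Define
$$G^+:=G+25\min\{\sqrt D,(2+G)^{1/3}\}\sqrt{\ln(2+G)}.$$

**Theorem 3** (Upper bound). Consider quadratic costs on the fully connected topology. With probability at least $1-1/R$, under every attack, Algorithm 1 satisfies
$$\mu\|x_n-x^*\|\le\sigma G^+(\rho+\Delta)\qquad\text{for all }n\in\mathcal R.$$

**Corollary 1** (Minimax error). Consider either quadratic costs on the fully connected topology, or all costs satisfying Assumption 1 with an honest coordinator. Let $N\to\infty$ with $\rho,\sigma,\zeta,D$ fixed. Every limit point $\mathcal E$ of $\mathcal E_N$ satisfies
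$$\rho\sigma G^-\le\mu\mathcal E\le\rho\sigma G^+.$$
In particular, $\mu\mathcal E=(1+o(1))\rho\sigma G$ as $G\to\infty$, uniformly in all other parameters, including $D$.

## V. Tradeoff between Privacy Preservation and Byzantine-Robustness

**Corollary 2** (Tradeoff). In either setting of Corollary 1, the following statements hold.

1. Whenever $\zeta\ge\rho\sigma$, up to universal constant factors,
$$\mu\mathcal E\asymp\rho\zeta+\rho\sigma+\rho\sigma\sqrt{\frac{\Lambda}{\ln(e+\Lambda/a^2)}}. \tag{3}$$
2. If $\rho\to0$, $a=o(\sqrt\Lambda)$ and $|\ln a|=o(\Lambda)$, then
$$\mu\mathcal E=(2+o(1))\,\rho\sigma\sqrt{\frac{\Lambda}{\ln(\Lambda/a^2)}}.$$
3. If $\rho\to0$, $a/\sqrt\Lambda\to\infty$, $\ln a=o(\Lambda)$ and $D$ is fixed, then
$$\mu\mathcal E=\rho\zeta+\Big(\frac2\pi+o(1)\Big)\rho\sigma\sqrt{2\Lambda}.$$

The first two terms of (3) are the separate costs of heterogeneity and of noise. The third is their interaction. For every fixed $\zeta/\sigma>0$, it dominates as $\rho\to0$. Thus the two costs do not add, even when the heterogeneity is a small fraction of the noise. In the same limit, the sub-Gaussian bound is too large by a factor of order $\sqrt{\ln\ln(1/\rho)}$. Table I shows the curve between the two regimes.

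**Table I.** The tradeoff function and the truncation bound, in units of $\sqrt{2\Lambda}$.

| $h$ | 5 | 3 | 2 | 1 | 0.5 |
|---|---|---|---|---|---|
| $a$ | 0.006 | 0.063 | 0.220 | 0.937 | 2.505 |
| $G$ | 0.471 | 0.635 | 0.841 | 1.573 | 3.142 |
| $a+\sqrt{2\Lambda}$ | 1.006 | 1.063 | 1.220 | 1.937 | 3.505 |

We can now say how far (1) can be improved. Fix $\zeta/\sigma$, and let $b=\Theta(N^\kappa)$ with $1/2\le\kappa<1$. Theorem 2 and the asymptotics of $G$ show that every algorithm has worst-case expected excess cost at least
$$\big(2(1-\kappa)-o(1)\big)\,\frac{\rho^2\sigma^2}{\mu}\cdot\frac{\ln|\mathcal R|}{\ln\ln|\mathcal R|}.$$
For $\kappa>1/2$ and fixed $D$, Algorithm 1 attains this value. Hence the factor $KD\ln|\mathcal R|$ can be reduced to order $\ln|\mathcal R|/\ln\ln|\mathcal R|$, and no further. The lower bound also covers $\rho\asymp|\mathcal R|^{-1/2}$, the largest order allowed by the consensus condition of [1].

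**Remark 2.** The interaction grows slowly. At moderate ratios such as $\rho=0.1$, the remainders in Theorem 1 exceed $G-a$. There we determine the order (3), but not the constant in front of the noise.

## VI. Other Additive Noises

Suppose that the noise in Assumption 2 has independent coordinates, each distributed as $C\xi$. Let $\xi$ have an absolutely continuous density $p$ with Fisher information $J=\int(p')^2/p<\infty$. We set $C=\sigma\sqrt{JK}$, so that the $K$ answers carry the same Fisher information $1/\sigma^2$ as before.

**Theorem 4** (Other noises). For every $\eta\in(0,1)$, there is $K_0=K_0(p,a,\rho,\eta)$ with the following property. For all $K\ge K_0$, Theorem 2 holds for this noise with $(1-\eta)G^-$ in place of $G^-$.

The condition on $K$ cannot be dropped. Take quadratic costs on the fully connected topology, with $D=K=1$ and Laplace noise of scale $\sigma$. Let
$$\psi(y)=\begin{cases}y,&|y|\le\zeta,\\(\zeta+\sigma)\operatorname{sign}y,&|y|>\zeta.\end{cases}$$
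An exponential tail has mean overshoot $\sigma$, so $\mathbb E\psi(y_n)=\theta_n$ whenever $|\theta_n|\le\zeta$. By inequality (6) in the supplement, $\frac1R\sum_i\psi(y_i)$ estimates $\bar\theta$ with root mean square error at most
$$(\zeta+\sigma)(\rho+R^{-1/2}).$$
For Laplace noise, then, the two costs add when the data are released once. They stop adding when the same information is spread over many iterations.

## VII. Conclusions

Under the Gaussian mechanism, the tradeoff suggested in [1] survives every choice of aggregation rule. Its size is $\rho\sigma G/\mu$, which does not depend on the dimension and can exceed the separate costs of noise and heterogeneity by an unbounded factor. Two questions remain open: the matching constant on sparse topologies, and whether the bound can be attained in time polynomial in $D$.

# Supplementary Material

For a signed or vector-valued measure $\nu$, we write $\|\nu\|$ for its total variation norm.

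## I. Proof of Theorem 1

### A. Two Functions on a Strip

Let $h$ be as in Definition 2 and put $c=a/A_0$. Then
$$a=cA_0,\qquad G=cA_1,\qquad\Lambda=c^2A_2/4.$$
For $|\operatorname{Re}s|<2h$, with sums over odd $j\ge1$, define
$$z(s)=c\sum_j\frac{\cosh js}{\sinh^2jh},\qquad w(s)=\frac{c}{2\sinh s}-c\sum_j(\coth jh-1)\sinh js.$$
Both series converge locally uniformly, and both functions change sign under $s\mapsto s+i\pi$. For $\operatorname{Re}s>0$ we have $1/(2\sinh s)=\sum_je^{-js}$, and hence
$$w(s)=c\sum_j\frac{\sinh j(h-s)}{\sinh jh}. \tag{4}$$
The poles of $w$ are simple and lie in $i\pi\mathbb Z$, where $z'$ vanishes. Thus $wz'$ is holomorphic, and
$$U(s):=\operatorname{Re}\int_h^sw(t)z'(t)\,dt$$
is harmonic on the strip.

**Lemma 1.** The function $U$ is $2\pi i$-periodic, and the following hold.

- (a) On $\operatorname{Re}s=0$, we have $z\in[-a,a]$ and $U=-\Lambda$, and $w$ is purely imaginary away from its poles.
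- (b) On $\operatorname{Re}s=h$, with $y=\operatorname{Im}z$, we have $|z|\le G$, $w=-iy$ and $U=y^2/2$.
- (c) On $[0,h]$, the function $z$ increases from $a$ to $G$, and $U\le-(G-z)^2/2$.
- (d) On $(0,h]$, the function $X:=z+w$ decreases from $+\infty$ to $G$, and $U+w^2/2\ge(X-G)^2/2$.

*Proof.* At $s=h+i\vartheta$, we have $|\cosh js|\le\cosh jh$, so $|z|\le G$. Also,
$$y=c\sum_j\frac{\sin j\vartheta}{\sinh jh}.$$
By (4), $w=-iy$. Along this line $dU=\operatorname{Re}(-iy\,dz)=y\,dy$, which proves (b).

On the imaginary axis, $z$ is real with $|z|\le cA_0=a$, while $w$ and $z'$ are imaginary. Hence $wz'$ is real there, and $U$ equals a constant $U_0$. The difference $U(s+2\pi i)-U(s)$ is constant and vanishes on this axis, so $U$ is periodic.

By Cauchy's theorem, the mean of $\operatorname{Re}(wz')$ over a vertical period does not depend on $\operatorname{Re}s$. On $\operatorname{Re}s=h$, it is the mean of $y\operatorname{Im}z'$, namely
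$$\frac{c^2}2\sum_j\frac{j\cosh jh}{\sinh^3jh}.$$
This is the slope of the vertical mean of $U$. The mean of $U=y^2/2$ on $\operatorname{Re}s=h$ is $c^2A_0/4$. Therefore
$$U_0=\frac{c^2A_0}4-\frac{c^2h}2\sum_j\frac{j\cosh jh}{\sinh^3jh}=-\frac{c^2A_2}4=-\Lambda,$$
which proves (a).

For $0<s\le h$,
$$\cosh jh-\cosh js\le j(h-s)\sinh jh\le\sinh j(h-s)\,\sinh jh.$$
Dividing by $\sinh^2jh$ and summing gives $G-z\le w$. Since $z'\ge0$,
$$U(s)=-\int_s^hwz'\,dt\le-\tfrac12(G-z(s))^2.$$
This proves (c).

Finally, (4) and the addition formula for $\cosh$ give
$$X(s)=c\sum_j\frac{\cosh jh\,\cosh j(h-s)}{\sinh^2jh}.$$
This function decreases on $(0,h]$, equals $G$ at $h$, and has a pole at $0$. The function $U+w^2/2$ vanishes at $h$ and has derivative $wX'$. Since $w=X-z\ge X-G$, integration proves (d). ∎

### B. Two Applications of the Maximum Principle

A $2\pi i$-periodic subharmonic function on $0<\operatorname{Re}s<h$ is a subharmonic function of $e^s$ on an annulus. It is therefore bounded by the supremum of its upper limits on the two boundary lines.

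**Lemma 2** (Extrapolation). Let $E$ be entire and $P>0$. Suppose that $|E(x+iy)|\le Pe^{y^2/2}$ for $|x+iy|\le G$, and that $|E|\le P\rho$ on $[-a,a]$. Then
$$|E(x)|\le Pe^{-(G-x)^2/2}\qquad\text{for }a\le x\le G.$$

*Proof.* The function $|E(z(s))|e^{-U(s)}$ is periodic and is the modulus of a holomorphic function. By Lemma 1(a) and (b), it is at most $P$ on both boundary lines. It is thus at most $P$ on $[0,h]$, and Lemma 1(c) gives the claim. ∎

**Lemma 3** (Tails). Let $g(x)=\int e^{-(x-\theta)^2/2}d\nu(\theta)$, where $\nu$ is a signed measure on $[-a,a]$. Suppose that $\|\nu\|\le P/\rho$, and that $|g|\le P$ on $\mathbb R$. Then
$$|g(x)|\le Pe^{-(x-G)^2/2}\qquad\text{for }x\ge G.$$

*Proof.* The function $g$ is entire. On $0<\operatorname{Re}s\le h$, consider
$$H(s)=|g(X(s))|\exp\big(U(s)+\tfrac12\operatorname{Re}[w(s)^2]\big).$$
It is periodic and is the modulus of a holomorphic function. On $\operatorname{Re}s=h$, Lemma 1(b) shows that $X$ is real and that the exponent vanishes. Hence $H\le P$ there.

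For the other line, expand $(X-\theta)^2=(w+(z-\theta))^2$ to get
$$H\le e^{U}\int\exp\Big(-\operatorname{Re}[w(z-\theta)]-\tfrac12\operatorname{Re}[(z-\theta)^2]\Big)\,d|\nu|(\theta).$$
We claim that the exponent in the integral has upper limit at most $0$, uniformly in $\theta$, at every point of the imaginary axis. Away from the poles, this holds because $w$ becomes imaginary and $z$ becomes real.

As $s\to0$ with $\operatorname{Re}s>0$, write
$$w(z-\theta)=w(z-a)+w(a-\theta).$$
The first term tends to $0$, since $z-a=O(s^2)$. For the second term, $\operatorname{Re}(1/\sinh s)\ge0$ near $0$, so $\operatorname{Re}w\ge-O(|s|)$, while $0\le a-\theta\le2a$. This proves the claim at $0$. The pole $i\pi$ is handled by changing the signs of $z$, $w$ and $\theta$.

Consequently, $\limsup H\le e^{-\Lambda}\|\nu\|\le P$ on the imaginary axis. So $H\le P$ on $(0,h]$, and Lemma 1(d) completes the proof. ∎

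### C. Duality

**Lemma 4.** With $\nu$ ranging over $\mathbb R^d$-valued measures on the ball of radius $a$,
$$\rho\Gamma_d=\max\Big\{\int\langle\theta,d\nu\rangle:\ \|\nu\|\le1,\ \|\nu*\gamma\|_1\le\rho\Big\}. \tag{5}$$

*Proof.* By Fubini's theorem,
$$\rho\|\Psi\|_\infty+\operatorname{bias}(\Psi)=\max_{\|\nu\|\le1}\Big[\int\langle\theta,d\nu\rangle+\rho\|\Psi\|_\infty-\int\langle\Psi,\nu*\gamma\rangle\,dx\Big].$$
The bracket is convex in $\Psi$. It is affine and weak-* continuous in $\nu$, which ranges over a weak-* compact convex set. Under these conditions, the minimax theorem [15] allows us to exchange the infimum over $\Psi$ with the maximum. The infimum of the last two terms is $0$ if $\|\nu*\gamma\|_1\le\rho$, and is $-\infty$ otherwise. ∎

### D. Lower Bound on $\Gamma_1$

Take a score with $\|\Psi\|_\infty+\operatorname{bias}(\Psi)/\rho\le G$; other scores already satisfy the first bound in $G^-$. The function $F=\Psi*\gamma$ is entire, and $|F(x+iy)|\le\|\Psi\|_\infty e^{y^2/2}$. Hence $E(x)=x-F(x)$ satisfies the hypotheses of Lemma 2 with $P=2G$.

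Let $r=2\sqrt{\ln(2+G)}$. If $G-r\ge a$, then
$$\|\Psi\|_\infty\ge F(G-r)\ge G-r-\frac{2G}{(2+G)^2}\ge G-r-\frac14.$$
If $G-r<a$, then
$$\|\Psi\|_\infty+\operatorname{bias}(\Psi)/\rho\ge F(a)+|E(a)|\ge a>G-r.$$
Together, the two cases give $\Gamma_1\ge G-3\sqrt{\ln(2+G)}$.

Next, let $t=\min\{a,\rho\}$ and $\nu=(\delta_t-\delta_{-t})/2$. Then $\|\nu*\gamma\|_1=\int_{-t}^t\gamma\le\rho$. So (5) gives $\Gamma_1\ge t/\rho=\min\{1,a/\rho\}$.

### E. Upper Bound on $\Gamma_d$

Let $\nu$ be feasible in (5). We first smooth $\nu*\gamma$ slightly, to turn its $L^1$ bound into a pointwise bound.

Put $v=1/(2+G)$ and $\lambda=\sqrt{1+v}$. Let $\nu'$ be the image of $\nu$ under $\theta\mapsto\theta/\lambda$, and let $g=\nu'*\gamma$. If $\gamma_v$ denotes the $N(0,vI)$ density, then $g(x)=\lambda^d(\nu*\gamma*\gamma_v)(\lambda x)$. Hence
$$\|g\|_1\le\rho,\qquad\|g\|_\infty\le P:=\rho\Big(\frac{3+G}{2\pi}\Big)^{d/2}.$$

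For unit vectors $u$ and $u'$, write $\theta_\perp=\theta-\langle\theta,u\rangle u$. Then
$$\langle u',g(tu)\rangle=(2\pi)^{-d/2}\int e^{-(t-\langle\theta,u\rangle)^2/2}\,e^{-\|\theta_\perp\|^2/2}\,\langle u',d\nu'(\theta)\rangle.$$
As a function of $t$, this has the form required in Lemma 3, with a measure of norm at most $(2\pi)^{-d/2}\le P/\rho$. Therefore
$$\|g(x)\|\le Pe^{-(\|x\|-G)^2/2}\qquad\text{for }\|x\|\ge G.$$

Let $r=\sqrt{8d\ln(2+G)}>1$, and suppose that $t:=\|x\|-G\ge r$. Then
$$(t-r)e^{-t^2/4}\le e^{-r^2/4}(t-r)e^{-(t-r)^2/4}\le e^{-r^2/4},$$
and $t\ge\|x\|/(1+G)$. It follows that
$$\begin{aligned}\int(\|x\|-G-r)_+\|g(x)\|\,dx&\le Pe^{-r^2/4}\int e^{-\|x\|^2/(4(1+G)^2)}dx\\&=\rho e^{-r^2/4}\big[2(1+G)^2(3+G)\big]^{d/2}\le\rho.\end{aligned}$$
The last step uses $2(1+G)^2(3+G)\le(2+G)^4$. Thus
$$\int\langle\theta,d\nu\rangle=\lambda\int\langle x,g(x)\rangle\,dx\le\lambda\rho(G+r+1).$$
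We have $\lambda G\le G+\frac12$ and $\lambda\le\sqrt{3/2}$. By (5), $\Gamma_d\le G+5.6\sqrt{d\ln(2+G)}$. ∎

## II. Proof of Theorem 2

Consider the costs $\ell_n(x)=-\theta_n\langle e_1,x\rangle$, where $e_1$ is the first coordinate vector and $|\theta_n|\le\zeta$. The answers to an agent's queries do not depend on the query points, so all $K$ answers can be drawn in advance. Let $P_\theta$ be their joint law when $\theta_n=\theta$. The next lemma holds for any additive noise.

**Lemma 5** (Two populations). Let $\nu$ be an odd signed measure on $[-\zeta,\zeta]$ such that
$$\|\nu\|\le1,\qquad\Big\|\int P_\theta\,d\nu\Big\|\le\rho,\qquad m_0:=\int\theta\,d\nu>0.$$
Then Theorem 2 holds with $m_0$ in place of $\rho\sigma G^-$.

*Proof.* We may assume that $9b^{-1/3}<1$. Let $q=1-b^{-1/3}$ and $m=qm_0$. With $\nu_\pm$ the positive and negative parts of $\nu$, define
$$\pi^\pm=2q\nu_\pm+(1-q\|\nu\|)\delta_0,\qquad P^\pm=\int P_\theta\,d\pi^\pm.$$
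Since $\nu$ is odd, $\pi^\pm$ are probability measures with means $\pm m$. Moreover, $t:=\frac12\|P^+-P^-\|\le q\rho$.

We define two scenarios, labeled $+$ and $-$. In both, agent $n_0$ is non-Byzantine and has $\theta_{n_0}=0$. Every other agent is independently Byzantine with probability $t/(1+t)$. In scenario $\pm$:

- A non-Byzantine agent other than $n_0$ draws $\theta_n$ from $\pi^\pm$.
- A Byzantine agent draws its $K$ answers from $(P^\mp-P^\pm)_+/t$, and then follows the algorithm.

In both scenarios, the answer sequences of the agents other than $n_0$ are independent with law $\max\{P^+,P^-\}/(1+t)$. Hence $Y=\mu\langle e_1,x_{n_0}\rangle$ has the same law in both. Since
$$\min\{|Y-m|,2m\}+\min\{|Y+m|,2m\}\ge2m,$$
one scenario, say $+$, satisfies $\mathbb E\min\{|Y-m|,2m\}\ge m$.

The number of Byzantine agents is binomial. Its mean is at most
$$\frac{Nq\rho}{1+q\rho}=b\Big(1-\frac{1-q}{1+q\rho}\Big)\le b-\frac{b^{2/3}}2,$$
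and its variance is at most $b$. By Chebyshev's inequality, the event $\Omega=\{|\mathcal B|\le b\}$ fails with probability at most $4b^{-1/3}$. Therefore
$$\mathbb E[|Y-m|\mathbf 1_\Omega]\ge(1-8b^{-1/3})m\ge(1-9b^{-1/3})m_0.$$

Given $\mathcal B$, the parameters of the non-Byzantine agents other than $n_0$ are independent with law $\pi^+$. So on $\Omega$,
$$\mathbb E\big[|\bar\theta-m|\,\big|\,\mathcal B\big]\le\frac\zeta{\sqrt R}+\frac mR\le\frac{2\zeta}{\sqrt R}.$$
By the triangle inequality, $\mathbb E[|Y-\bar\theta|\mathbf 1_\Omega]$ is at least the claimed bound. Some realization of the costs and of $\mathcal B$, with $|\mathcal B|\le b$, therefore attains that bound. ∎

To prove Theorem 2, take a maximizer of (5) for $d=1$. Its odd part is feasible and has the same objective value. Let $\nu$ be the image of this odd part under multiplication by $\sigma$.

For Gaussian noise, minus the average first coordinate of the answers has law $N(\theta,\sigma^2)$. The conditional law of the answers given this statistic does not depend on $\theta$. Hence $\|\int P_\theta\,d\nu\|\le\rho$, and Lemma 5 applies with $m_0=\rho\sigma\Gamma_1\ge\rho\sigma G^-$. ∎

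## III. Proof of Theorem 3

Let $v_1,\dots,v_N$ be vectors of norm at most $M$, and let $\bar v$ be their average over $\mathcal R$. Since $|\mathcal R|=R+b-|\mathcal B|$,
$$\Big\|\frac1R\sum_{i=1}^Nv_i-\bar v\Big\|=\frac1R\Big\|\sum_{i\in\mathcal B}v_i+(b-|\mathcal B|)\bar v\Big\|\le\rho M. \tag{6}$$

We apply this with $v_i=\Psi(Q^\top y_i/\sigma)$ and $M=\|\Psi\|_\infty$. For $i\in\mathcal R$, these vectors are independent, and
$$\|\mathbb E\bar v-Q^\top\bar\theta/\sigma\|\le\operatorname{bias}(\Psi),\qquad\mathbb E\|\bar v-\mathbb E\bar v\|\le M/\sqrt R.$$
The bounded differences inequality gives
$$\Pr\big[\|\bar v-\mathbb E\bar v\|>M(1+t)/\sqrt R\big]\le e^{-t^2/2}.$$
By a union bound, with probability at least $1-1/R$, we have $\|\bar v-\mathbb E\bar v\|\le M\Delta$ for all $Q\in\mathcal Q$. This event does not involve the Byzantine messages. On it, every non-Byzantine agent has
$$\|m_Q-Q^\top\bar\theta\|\le r:=\sigma\bar G(\rho+\Delta)\qquad\text{for all }Q\in\mathcal Q.$$
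So $\bar\theta\in\mathcal C$, and it remains to bound the radius $r_*$ of the smallest ball containing $\mathcal C$.

If $d=D$, then $r_*\le r$ and $\bar G\le G^+$.

Otherwise $d\ge2$. Take any $p_0,\dots,p_d\in\mathcal C$. Their differences lie in a $d$-dimensional subspace. Hence, for some $Q\in\mathcal Q$, the map $Q^\top$ preserves at least the fraction $1-1/d$ of each of their lengths. The points $Q^\top p_i$ lie in a ball of radius $r$, so their empirical variance is at most $r^2$. Thus
$$\frac{(1-1/d)^2}{2(d+1)^2}\sum_{i,j}\|p_i-p_j\|^2\le r^2.$$

The center of the smallest enclosing ball is a convex combination of points of $\mathcal C$ at distance $r_*$ from it. This defines a distribution on $\mathcal C$ with variance $r_*^2$. Drawing the $p_i$ independently from it and taking expectations gives
$$r_*\le\frac{\sqrt{1+1/d}}{1-1/d}\,r\le\Big(1+\frac3d\Big)r.$$
Since $d\ge2$ and $(2+G)^{2/3}\le d\le2(2+G)^{2/3}$, we have $(1+3/d)\bar G\le G^+$. ∎

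## IV. Proofs of Corollaries 1 and 2

### A. Corollary 1

The lower bound follows from Theorem 2. For quadratic costs, the upper bound follows from Theorem 3, because $\Delta\to0$ and $\|\hat\theta-\bar\theta\|\le2\zeta$ always holds.

For general costs, fix $e_0>\rho\sigma G^+$, a step size $\alpha\in(0,1/\mu)$, and integers $T$ and $L$. Starting from $x^0=0$, the coordinator performs $T$ steps. In step $t$, it samples $L$ agents independently and uniformly, and asks each for the average of $K$ answers at $x^t$. As $N\to\infty$, the probability that some agent is sampled twice tends to zero. In that event the coordinator stops and outputs $0$.

Choose $\rho'\in(\rho,1)$ with $\rho'\sigma G^+<e_0$. The coordinator applies steps 2–4 of Algorithm 1 to the sample, allowing for $\lfloor L\rho'/(1+\rho')\rfloor$ Byzantine members and keeping the same $\Psi$, $d$ and $\bar G$. Call the resulting center $\hat g^t$.

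As $L\to\infty$, the sample respects this allowance with probability tending to one. The average gradient of its non-Byzantine members also converges in probability to the average over $\mathcal R$. Both statements follow from Chebyshev's inequality conditionally on the past, uniformly in the costs and the attack. The proof of Theorem 3 then shows that all $T$ gradient errors are at most $e_0$, with probability tending to one.

Set $x^{t+1}=x^t-\alpha(\mu x^t+\hat g^t)$. Since $\|\hat g^t\|\le\zeta$, we always have $\|x^t\|\le\zeta/\mu$. Write $r_t=\|x^t-x^*\|$. When the gradient error is at most $e_0$, strong convexity gives
$$r_{t+1}^2\le r_t^2-2\alpha\mu r_t^2+2\alpha e_0r_t+4\alpha^2\zeta^2\le(1-\alpha\mu)r_t^2+\frac{\alpha e_0^2}\mu+4\alpha^2\zeta^2.$$
Hence
$$r_T^2\le(1-\alpha\mu)^T\frac{\zeta^2}{\mu^2}+\frac{e_0^2}{\mu^2}+\frac{4\alpha\zeta^2}\mu.$$
The coordinator sends $x^T$ to all agents. To conclude, let $N\to\infty$, $L\to\infty$, $T\to\infty$, $\alpha\to0$ and $e_0\downarrow\rho\sigma G^+$, in that order. ∎

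### B. The Function $G$ and Corollary 2

As $h\to\infty$, the terms with $j=1$ dominate, so
$$A_0\sim4e^{-2h},\qquad A_1\sim2e^{-h},\qquad A_2\sim8he^{-2h}.$$
As $h\to0$, dominated convergence shows that $h^2A_0$ and $h^2A_2$ both tend to $\sum_{j\text{ odd}}j^{-2}=\pi^2/8$. A Riemann sum gives
$$A_1-A_0=\sum_j\frac1{1+\cosh jh}\sim\frac1{2h}\int_0^\infty\frac{dx}{1+\cosh x}=\frac1{2h}.$$

The continuous positive function $4A_0^2/A_2$ therefore tends to $\infty$ as $h\to0$, and to $0$ as $h\to\infty$. So the equation in Definition 2 has a solution.

Suppose that two solutions give values $G$ and $G'$. Both remain solutions for the pair $(\lambda a,\lambda^2\Lambda)$, where they give $\lambda G$ and $\lambda G'$. The proof of Theorem 1 is valid for either choice. Thus $\lambda|G-G'|=O(\sqrt{\ln\lambda})$ as $\lambda\to\infty$, and $G=G'$.

If $a^2/\Lambda\to0$, then $h\to\infty$ and $a^2/\Lambda\sim8e^{-2h}/h$. So $2h\sim\ln(\Lambda/a^2)$, and
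$$\frac{G^2}\Lambda=\frac{4A_1^2}{A_2}\sim\frac2h\sim\frac4{\ln(\Lambda/a^2)}. \tag{7}$$
If $a^2/\Lambda\to\infty$, then $h\to0$, and
$$\frac{G-a}{\sqrt\Lambda}=\frac{2(A_1-A_0)}{\sqrt{A_2}}\to\frac{2\sqrt2}\pi. \tag{8}$$

The ratio of $G$ to $a+\sqrt{\Lambda/\ln(e+\Lambda/a^2)}$ is a continuous positive function of $h$ alone. By (7) and (8), its limits are $2$ and $1$, so it lies between two positive constants. For $a\ge\rho$, both $G^-$ and $G^+$ are within constant factors of $1+G$. This proves statement 1.

Under the hypotheses of statement 2, (7) gives $G\to\infty$, and Corollary 1 applies. Under those of statement 3, $G^\pm-G=o(\sqrt\Lambda)$, and (8) applies. ∎

## V. Proof of Theorem 4

Take an odd maximizer of (5) for $d=1$. Round its support to a fine symmetric grid in $[-a,a]$, and multiply it by a constant slightly below one. Translation of $\gamma$ is continuous in $L^1$, so we obtain a finitely supported odd measure $\nu=\sum_i\nu_i\delta_{t_i}$ with
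$$\|\nu\|\le1,\qquad\|\nu*\gamma\|_1<\rho,\qquad\sum_i\nu_it_i\ge(1-\eta)\rho\Gamma_1.$$

After division by $C$, the law $P_{\sigma t_i}$ shifts the first coordinate of each answer by $-t_i/\sqrt{JK}$. A location family with an absolutely continuous density and finite Fisher information is locally asymptotically normal [16]. In our setting, this says the following. If $L_i$ is the density of the absolutely continuous part of $P_{\sigma t_i}$ with respect to $P_0$, then under $P_0$, as $K\to\infty$,
$$(L_i)_i\ \Longrightarrow\ \big(e^{t_iZ-t_i^2/2}\big)_i,\qquad Z\sim N(0,1).$$

Each limit has mean one, while $L_i\ge0$ and $\mathbb EL_i\le1$. By Fatou's lemma, $\mathbb EL_i\to1$. Hence the $L_i$ are uniformly integrable, and the masses of the singular parts tend to zero. Therefore
$$\Big\|\sum_i\nu_iP_{\sigma t_i}\Big\|\ \to\ \mathbb E\Big|\sum_i\nu_ie^{t_iZ-t_i^2/2}\Big|=\|\nu*\gamma\|_1<\rho.$$
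For all sufficiently large $K$, Lemma 5 applies to $\sum_i\nu_i\delta_{\sigma t_i}$, with $m_0\ge(1-\eta)\rho\sigma G^-$. ∎
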